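# Cross-Ratios and the High-SNR Gain of a Strong Shared Relay in the Square MIMO Broadcast Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*—A source with $K$ antennas serves $K$ single-antenna users over an invertible complex Gaussian channel. A relay with $r\le K$ antennas and power gain $\gamma$ reaches all users over one digital link. We ask for the largest link rate that is added in full to the sum capacity as the noise vanishes. For channels in general position and $\gamma\to\infty$, this threshold is $r\log\gamma+O(1)$ if and only if the cross-ratios of the channel are algebraic numbers. For $2\le r\le K-2$ and almost every channel, it is $r\log\gamma-\Theta((\log\gamma)^{t/(t+1)})$, where $t=(r-1)(K-r-1)$. With four users and a strong two-antenna relay, the high-SNR gain can be discontinuous in the channel coefficients. The converse covers all codes and rests on a dimension-free inequality for the entropy of dilated sums.

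## I. INTRODUCTION

Razaghi and Caire [1] equip a two-user MIMO broadcast channel with a relay whose digital link, of rate $R_0$, is heard by both users. Their aim is to raise the sum capacity by the whole of $R_0$ as the noise vanishes. They place no limit on $R_0$, but one is needed when the channel matrix is invertible. For a relay with $r$ antennas and power gain $\gamma$, the cut around the source caps the gain at $r\log\gamma+O(1)$.

When the relay is shared by $K$ users, do its bits keep their full value up to a constant below this cap? In general position they do for $K\le3$. From four users on, the answer depends on number theory.

### A. Cross-Ratios

Suppose that four users receive $S_1,\dots,S_4$ in noise, while the relay receives strong copies of

$$S_1+S_3+S_4\qquad\text{and}\qquad S_2+S_3+\tau S_4. \tag{1}$$

The number $\tau$ is the cross-ratio of the four directions in which the signals reach the relay. Informally, a code that loses no rate must make the fine structures of the $S_k$ nearly independent. The relay then learns much only if the sums (1) are sparse. This calls for codebooks that are almost closed under addition and under multiplication by $\tau$.

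The following inequality limits such closure. For random vectors in $\mathbb C^n$ with finite second moments and differential entropies, let

$$\partial(X;Y)=h(X+Y)-h(Y),$$

evaluated on independent copies of $X$ and $Y$. An integer polynomial has *size at most $d$*, for an integer $d\ge1$, if its degree is at most $d$ and the absolute values of its coefficients sum to at most $2^d$.

*Theorem 1:* Let $\tau_1,\dots,\tau_m$ be nonzero complex numbers, let $X_1,X_2,\dots$ be independent copies of $X$, and put

$$\sigma=h\Big(X_1+X_2-X_3+\sum_{i=1}^m\tau_iX_{3+i}\Big)-h(X).$$

Every $F\in\mathbb Z[x_1,\dots,x_m]$ of size at most $d$ satisfies

$$\partial(F(\tau)X;X)\le20\,d\,\sigma .$$

The bound is linear in $d$, although there are $2^{\Theta(d^{m+1})}$ such polynomials. This disparity produces the exponent $t/(t+1)$.

### B. Related Work

A relay bit is worth a full bit in Kim's deterministic channel [2], which is the starting point of [1]. For one destination and conditionally independent outputs, El Gamal, Gohari and Nair [3, Remark 10] show that the full gain is attainable exactly when partial decode-and-forward attains it. For Gaussian broadcast relay networks, the schemes of [4], [5] come within a constant of the cut-set bound. A constant gap does not decide whether the gain is exactly $R_0$.

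Arithmetic effects are known for the degrees of freedom of networks with several transmitters [6]–[8], and cross-ratios govern a finite-field computation problem in [9]. The present channel has a single source that knows every message. The scheme below borrows monomial alignment from [7], [8] and integer combinations from compute-and-forward [10].

The closest mathematical result is the bound $|\mathcal A+\tau\mathcal A|\ge e^{c\sqrt{\log|\mathcal A|}}|\mathcal A|$ of Conlon and Lim [11], for finite $\mathcal A\subset\mathbb R$ and transcendental $\tau$. It matches an example of Konyagin and Łaba [12]. A coding converse needs an inequality that tolerates noise and scales with the block length, which Theorem 1 provides. Logarithmic cost for integer dilates goes back to Bukh [13]. The proof of Theorem 1 combines the minimizing device of Petridis [14] with the fibring inequality of Gowers, Green, Manners and Tao [15]. We also use the entropic sumset calculus of [16], [17].

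## II. THE $K$-USER CHANNEL WITH A SHARED RELAY

The users and the relay observe

$$\underline Y=H^*\underline X+\underline Z,\qquad \underline Y_r=\sqrt\gamma\,G^*\underline X+\underline Z_r .$$

Here $H\in\mathbb C^{K\times K}$ is invertible, $G\in\mathbb C^{K\times r}$, $1\le r\le K$, and $\gamma\ge1$. All noises are independent $\mathcal{CN}(0,N)$, the total power is $P$, and the users want independent messages. The relay maps its block of $n$ observations to an index $M$ of $nR_0$ bits, which every user receives.

Put $\rho=P/N$, $S=H^*\underline X/\sqrt N$ and $A=G^*(H^*)^{-1}$. After rescaling to unit noise,

$$Y_k=S_k+Z_k,\qquad Y_r=\sqrt\gamma AS+Z_r .$$

We assume *general position* throughout: every $r\times r$ minor of $A$ is nonzero. Then $A=Q[I\ B]$, where $Q$ is invertible and $B$ has no zero entry. The *cross-ratios* of the channel are

$$\tau_{lk}=\frac{B_{lk}B_{11}}{B_{l1}B_{1k}},\qquad 2\le l\le r,\quad 2\le k\le K-r .$$

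Let $\tau$ be their vector, and let $t$ be the transcendence degree of $\mathbb Q(\tau)$. Thus $t=0$ means that all cross-ratios are algebraic. This holds vacuously for $r\in\{1,K-1,K\}$.

Logarithms are binary. The letter $c$ and all implied constants depend only on $(H,G)$, and $c>0$ may change between occurrences.

Let $C(R_0)$ be the sum capacity and $\bar C=\log\det(\rho H^*H/K)$. As $N\to0$, we have $C(0)=\bar C+o(1)$ [18], and the cut-set bound gives

$$C(R_0)\le\bar C+\min\{R_0,\ \log\det(I+\gamma AA^*)\}+o(1). \tag{2}$$

Define the *penalties* $\underline\epsilon$ and $\overline\epsilon$ as the lower and upper limits of $C(0)+R_0-C(R_0)$ as $N\to0$. They are nonnegative by (2). The *threshold* and the *back-off* are

$$R^*(\gamma)=\sup\{R_0:\overline\epsilon=0\},\qquad L=r\log\gamma-R_0 .$$

For $2\le r\le K-2$, call the channel *Diophantine* if $t=(r-1)(K-r-1)$ and, for some $c$ and all $d$,

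$$|F(\tau)|\ge2^{-cd^{t+1}}\quad\text{for all }F\ne0\text{ of size at most }d. \tag{3}$$

Amoroso [19] proved that (3) holds for Lebesgue-almost every $\tau\in\mathbb C^t$. Given the first row and column of $B$, the cross-ratios are rescalings of its other entries. Hence almost every $(H,G)$ is Diophantine.

*Theorem 2:* For a channel in general position, as $\gamma\to\infty$:

1. If $t=0$, then $R^*(\gamma)=r\log\gamma+O(1)$.
2. If $t\ge1$, then $R^*(\gamma)\le r\log\gamma-c(\log\gamma)^{t/(t+1)}$.
3. If the channel is Diophantine, then $R^*(\gamma)=r\log\gamma-\Theta\big((\log\gamma)^{t/(t+1)}\big)$.

We can also say how quickly the penalty decays as the link rate backs off from the cap.

*Theorem 3:* For a Diophantine channel there are $c_1,c_2>0$ such that $\underline\epsilon$ and $\overline\epsilon$ are both $2^{-\Theta(L^{1+1/t})}$, uniformly for $c_1\le L\le c_2(\log\gamma)^{t/(t+1)}$.

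For almost every $\tau$ in (1), the threshold is therefore $2\log\gamma-\Theta(\sqrt{\log\gamma})$, and the penalty in this range is $2^{-\Theta(L^2)}$.

*Corollary 1:* Take the channel (1) with $H=I$, and let $\tau_0\notin\{0,1\}$ be algebraic. There are $L_0,\epsilon_0>0$ such that, for all large $\gamma$ and $R_0=2\log\gamma-L_0$, we have $\overline\epsilon=0$ at $\tau=\tau_0$, but $\underline\epsilon\ge\epsilon_0$ whenever $0<|\tau-\tau_0|<\epsilon_0$.

## III. ACHIEVING THE FULL GAIN

The scheme attaches to each user's signal a label that is almost independent of that user's output. The relay can read integer combinations of the labels, so they can carry an extra message.

Rescale rows and columns to write $A=Q'[I\ B']D$, with $D$ diagonal and $|D_k|\ge1$. We may take each entry of $B'$ to be $1$ or a cross-ratio. If $t=0$, we further multiply $B'$ by an integer so that its entries are algebraic integers.

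A *frequency set of precision $q$* consists of a finite family $\Omega$ of complex numbers, a subfamily $\Omega_0$, and an integer $b\ge1$, with three properties.

- **F1.** For $\omega\in\Omega_0$, each $B'_{lk}\omega$ is an integer combination of $\Omega$ whose coefficients have total absolute value $O(1)$.
- **F2.** $\displaystyle\vartheta\triangleq\sum_{0\ne a\in\{-b,\dots,b\}^\Omega}\exp\Big(-\Big|\sum_\omega a_\omega\omega\Big|^2\Big)\le1$.
- **F3.** $q\,b^2|\omega|^2\le1$ for all $\omega\in\Omega$.

*Theorem 4:* There is a constant $c$ with the following property. Given a frequency set of precision $q\in[1/\gamma,1]$, put $R_\Omega=r|\Omega_0|(\log b-c)$.

1. If $R_0\le R_\Omega$, then $\overline\epsilon=0$.
2. If $R_0\le R_\Omega+r\log(q\gamma)-c$, then $\overline\epsilon\le cq$.

*Proof:*

*Encoding:* Treat $n$ channel uses as one letter, where $2^n>b$. Let $U=(U_1,\dots,U_K)$ consist of $n$ independent $\mathcal{CN}(0,\Gamma)$ vectors, with $\Gamma=(\rho-c)H^*H/K$. Fix a prime $p\in[2^n,2^{n+1}]$ and a vector $g\in\{0,\dots,p-1\}^n$, chosen below. The label $T_k$ has components

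$$T_{k,\omega}=\big[\operatorname{Re}(\omega D_kU_k)+N_{k,\omega}+\nu_{k,\omega}\,g/p\big]\bmod\mathbb Z^n,\qquad\omega\in\Omega .$$

The $\nu_{k,\omega}$ are uniform modulo $p$, the coordinates of $N_{k,\omega}$ have density proportional to $x^{-4}\sin^4(\pi bx/2)$, and all are independent. This density has variance $O(b^{-2})$, and its Fourier transform vanishes outside $[-b,b]$.

For part 1, let $S=U$ and let $T_0$ be constant. For part 2, let $T_0$ be independent and uniform modulo $\sqrt q\,\mathbb Z[i]^{rn}$, and put

$$V=[T_0-AU]\bmod\sqrt q\,\mathbb Z[i]^{rn},\qquad S=U+A^+V,$$

where $AA^+=I$. The vector $V$ is uniform on a centered cube and independent of $(U,T_1,\dots,T_K)$. The power constraint holds in both cases.

Write $T=(T_0,\dots,T_K)$. An extra message for user one selects a codeword of $T$-letters. Conditionally on it, the source encodes $U_1,\dots,U_K$ successively by Marton coding [20, Chs. 7–8].

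*Decoding:* The relay decodes the $T$-codeword and forwards its index. User $k$ then decodes at rate $[h(U_k|U^{k-1},T)-h(U_k|Y_k,T)]^+$ per letter. Hence

$$nC(R_0)\ge\min\{nR_0,I(T;Y_r)\}+h(U|T)-\sum_kh(U_k|Y_k,T).$$

We have $I(U;T)\le\sum_kI(U_k;T_k)$ and

$$h(U_k|Y_k,T)\le h(U_k|Y_k)-I(U_k;T_k)+I(T_k;Y_k).$$

Bounding $h(U_k|Y_k)$ by $h(Y_k-U_k)$ gives

$$C(R_0)\ge\log\det\Gamma+\min\Big\{R_0,\frac{I(T;Y_r)}n\Big\}-\frac1n\sum_kI(T_k;U_k+Z_k)-O(q). \tag{4}$$

The term $O(q)$ is absent in part 1.

*Information at the users:* Given $U_k+Z_k$, the coordinates of $U_k$ are independent Gaussians, of variance at least $1/2$ for small $N$. Consider the Fourier coefficient of the conditional density of $T_k$ at $(a_\omega)\in(\mathbb Z^n)^\Omega$. It vanishes unless all entries lie in $[-b,b]$ and $\langle a_\omega,g\rangle\equiv0\pmod p$ for every $\omega$. Its squared modulus is at most

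$$\prod_{i=1}^n\exp\Big(-\Big|\sum_\omega a_{\omega,i}\,\omega\Big|^2\Big).$$

For uniformly random $g$, a nonzero index in this range satisfies the congruences with probability at most $1/p$. By Parseval's identity, some $g$ makes the integral of the squared density at most $1+(1+\vartheta)^n/p\le2$. The divergence from the uniform law is at most the logarithm of this integral. Therefore

$$I(T_k;U_k+Z_k)\le1. \tag{5}$$

*Information at the relay:* By F1, for $l\le r$ and $\omega\in\Omega_0$, adding to $T_{l,\omega}$ an integer combination of components of $T_{r+1},\dots,T_K$ gives

$$\Theta_{l,\omega}=\big[\operatorname{Re}\big(\omega([I\ B']DU)_l\big)+N'+\nu'g/p\big]\bmod\mathbb Z^n .$$

Here $\nu'$ is an integer and $N'$ has variance $O(b^{-2})$ per coordinate. The relay knows $[I\ B']DU$ with mean-square error $O(q)$ per coordinate. By F3,

$$h(\Theta_{l,\omega}|Y_r)\le\log p-n\log b+O(n).$$

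No sum $\sum_\omega a_\omega\omega$ in F2 is zero, since otherwise $\pm a$ would contribute $2$. So the joint density of $T_1,\dots,T_K$, a trigonometric polynomial of fixed degree, tends uniformly to $1$ as $N\to0$. The map from the labels to $\Theta$ is a surjective homomorphism of tori, and hence $h(\Theta)\to0$. It follows that

$$I(T_1,\dots,T_K;Y_r)\ge nR_\Omega-o(1).$$

In part 2, $Y_r/\sqrt\gamma$ is congruent to $T_0+Z_r/\sqrt\gamma$, so $I(T_0;Y_r)\ge nr\log(q\gamma/\pi e)$. The two lower bounds add because $T_0$ is independent of the labels. Insert them and (5) into (4), let $N\to0$, and then let $n\to\infty$. ∎

### A. Algebraic Cross-Ratios

Let $t=0$, and let $\alpha_1,\dots,\alpha_m$ be an integral basis of the number field $\mathbb Q(i,\tau)$. A nonzero $\alpha=\sum a_j\alpha_j$ with integers $|a_j|\le2b$ has norm at least $1$. Two of the $m$ embeddings give modulus $|\alpha|$, and the others give modulus $O(b)$. Hence $|\alpha|^2\ge c\,b^{2-m}$.

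Take $\Omega=\Omega_0=\{\xi\alpha_j\}$, with $\xi$ a large constant times $b^{(m-2)/2}$. Then F1 holds. The sums in F2, together with $0$, are at mutual distance at least $3$, which gives $\vartheta\le1$. Property F3 holds for $q=1/\gamma$ with $b^m$ of order $\gamma$. Thus $R_\Omega=r\log\gamma-O(1)$. Together with (2), this proves part 1 of Theorem 2.

### B. Diophantine Cross-Ratios

Let $\mathcal P_j$ be the set of polynomials

$$\sum_{0\le s_0,\dots,s_t<j}e_s\,3^{s_0}x_1^{s_1}\cdots x_t^{s_t},\qquad e_s\in\{-1,0,1\}. \tag{6}$$

It has $3^{j^{t+1}}$ members, and each coefficient ranges over $\{-b,\dots,b\}$, where $2b+1=3^j$. By (3), there is a constant $\mu$ such that distinct members of $\mathcal P_i$ take values at $\tau$ at least $2\delta_i$ apart, where $\delta_i=3^{-\mu i^{t+1}}$.

For $i\le j$, translates of $\mathcal P_i$ tile $\mathcal P_j$. A uniformly random $F\in\mathcal P_j$ therefore satisfies

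$$\Pr\{|F(\tau)|<\delta_i\}\le3^{-i^{t+1}},$$

and $|F(\tau)|\ge\delta_j$ unless $F=0$. Fix an integer $w>2^{t+2}\mu$. For independent uniform $F_1,\dots,F_w\in\mathcal P_j$,

$$\mathbb E\Big[\frac{\mathbf 1\{\text{some }F_e\ne0\}}{\max_e|F_e(\tau)|^2}\Big]\le\sum_{i\ge0}3^{2\mu(i+1)^{t+1}-wi^{t+1}}=O(1). \tag{7}$$

Draw $\beta_1,\dots,\beta_w$ independently from $\mathcal{CN}(0,\xi^2)$. Let $\Omega$ consist of the numbers $\beta_e\tau_1^{s_1}\cdots\tau_t^{s_t}$ with all $s_i<j$, and let $\Omega_0$ consist of those with all $s_i<j-1$. Then F1 holds. By (7),

$$\mathbb E\vartheta=\sum_{(F_e)\ne0}\frac1{1+\xi^2\sum_e|F_e(\tau)|^2}\le c\,\xi^{-2}3^{wj^{t+1}} .$$

Take $\xi^2$ to be a large constant times $3^{wj^{t+1}}$. By Markov's inequality, some $\beta$ satisfies F2 and has $\max_e|\beta_e|=O(\xi)$. Property F3 then holds whenever $\log(1/q)\ge wj^{t+1}\log3+cj$. For small $q$, the largest such $j$ gives

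$$R_\Omega=rw(j-1)^t(j\log3-O(1))\ge r\log\frac1q-O\Big(\Big(\log\frac1q\Big)^{t/(t+1)}\Big).$$

With $q=1/\gamma$, part 1 of Theorem 4 proves achievability in part 3 of Theorem 2. With $\log(1/q)$ a small constant times $L^{1+1/t}$, part 2 of Theorem 4 proves the upper bound in Theorem 3.

## IV. THE ENTROPY OF DILATED SUMS

For independent $X,Y,Z$, submodularity and Ruzsa's triangle inequality read [17]

$$h(X+Y+Z)+h(Y)\le h(X+Y)+h(Y+Z), \tag{8a}$$
$$h(X+Z)+h(Y)\le h(X+Y)+h(Z-Y). \tag{8b}$$

They imply

$$\begin{aligned}\partial(X;Z)&\le\partial(X;Y)+\partial(Y;Z),\\ \partial(X+Z;Y)&\le\partial(X;Y)+\partial(Z;Y),\\ \partial(-X;X)&\le2\partial(X;X).\end{aligned} \tag{9}$$

Also, $\partial$ is unchanged when both arguments are multiplied by the same nonzero number.

*Proof of Theorem 1:* We work with pairs $\mathbf Y=(Y|W)$ of a vector and side information, and write $h(\mathbf Y)=h(Y|W)$. In a linear combination of pairs, the pairs are independent and all side information is retained. Let $\Sigma\mathbf Y$ be the combination of $m+3$ copies of $\mathbf Y$ with coefficients $1,1,-1,\tau_1,\dots,\tau_m$. Put $J=3d+2$ and

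$$\Phi(\mathbf Y)=h(\Sigma\mathbf Y)-(1+1/J)\,h(\mathbf Y).$$

*Choosing side information:* Among pairs $(X|W)$ with $I(X;W)<\infty$, we have $\Phi\ge-h(X)/J$. Choose $\mathbf X=(X|W)$ within $\zeta>0$ of the infimum and with $\Phi(\mathbf X)\le\Phi(X)$. Write $h_j=h(\Sigma^j\mathbf X)$ and $s=h_1-h_0\ge0$. The last condition says that

$$Js+I(X;W)\le J\sigma. \tag{10}$$

Let $\lambda\ne0$, let $\mathbf Y=(Y|W')$ be independent of $\mathbf X$, and put $\mathbf X'=(X|W,W',Y+\lambda X)$. The chain rule gives

$$h(\mathbf Y)+h(\lambda\mathbf X)=h(\mathbf Y+\lambda\mathbf X)+h(\lambda\mathbf X'),$$
$$h(\Sigma\mathbf Y)+h(\lambda\Sigma\mathbf X)\ge h(\Sigma(\mathbf Y+\lambda\mathbf X))+h(\lambda\Sigma\mathbf X').$$

The second line is an inequality because its last term conditions on each copy of $Y+\lambda X$, whereas the chain rule conditions only on their combination. Since $\Phi(\mathbf X')\ge\Phi(\mathbf X)-\zeta$, we obtain

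$$\Phi(\mathbf Y+\lambda\mathbf X)\le\Phi(\mathbf Y)+\zeta .$$

The pair $\Sigma^j\mathbf X$ arises from $\mathbf X$ by adding dilates of $\mathbf X$ one at a time. So, for $j\le J$ and $\zeta'=(m+3)^J\zeta$,

$$h_{j+1}-h_0\le(1+1/J)(h_j-h_0)+s+\zeta'.$$

Iterating gives

$$h_J-h_0\le2J(s+\zeta'). \tag{11}$$

*Passing to one copy:* Write $F(\tau)=\lambda_1+\dots+\lambda_k$ as a sum of $k\le2^d$ signed monomials. Let $\mathbf Y_l$ be the sum of one copy of $\mathbf X$ and $k$ copies of $\lambda_l\mathbf X$, and let $\mathbf Y=\sum_l\mathbf Y_l$.

Each signed monomial of degree at most $d$ occurs at least $2^{J-d-1}\ge k(k+1)$ times among the coefficients of $\Sigma^J\mathbf X$. Thus $\mathbf Y$ is a subsum of $\Sigma^J\mathbf X$, and $h(\mathbf Y_l)\le h(\mathbf Y)\le h_J$. By (8a), successive copies of $\lambda_l\mathbf X$ add nonincreasing amounts of entropy, so

$$h(\mathbf Y_l+\lambda_l\mathbf X)-h(\mathbf Y_l)\le(h_J-h_0)/k .$$

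Now use the same $X$ in all $k$ vectors $Y_l+\lambda_lX$. Given $X$ and the side information they are independent, and their sum is $Y+F(\tau)X$. Conditionally on all side information,

$$I(X;Y+F(\tau)X)\le\sum_lI(X;Y_l+\lambda_lX)\le h_J-h_0 .$$

Hence

$$h(\mathbf X+F(\tau)\mathbf X)\le h(\mathbf Y+F(\tau)\mathbf X)\le h_0+2(h_J-h_0).$$

Removing the side information on the left costs at most $2I(X;W)$, and $h_0=h(X)-I(X;W)$. By (10) and (11),

$$\partial(F(\tau)X;X)\le I(X;W)+4J(s+\zeta')\le4J(\sigma+\zeta').$$

Let $\zeta\to0$ and use $J\le5d$. ∎

The signals in a broadcast code are only nearly independent. We handle this with the entropic Balog–Szemerédi–Gowers lemma [15], [16], whose proof carries over to densities.

*Lemma 1:* Let $(X,Y)$ have finite joint entropy and second moments. If $(X_1,Y_1)$ and $(X_2,Y_2)$ are conditionally independent copies given $V=X+Y$, then

$$h(X_1+X_2|V)\le h(V)+2I(X;Y).$$

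*Proof:* Put $E=X_1-Y_2=X_2-Y_1$. Then

$$h(E)+h(E,X_1,Y_1)\le h(E,X_1)+h(E,Y_1)\le2h(X)+2h(Y).$$

Moreover $h(E,X_1,Y_1)=2h(X,Y)-h(V)$, and $X_1+X_2=E+V$. ∎

## V. LIMITS ON THE SUM RATE IMPROVEMENT

Put $\kappa=1+\max\{L,0\}$. All the remaining claims follow from one inequality.

*Theorem 5:* Let $2\le r\le K-2$, and let the channel be in general position. If $F$ has size at most $d$ and $F(\tau)\ne0$, then

$$\underline\epsilon+\frac1\gamma+|F(\tau)|^2\ge2^{-cd\kappa}. \tag{12}$$

The constant $c$ is locally bounded in $(H,G)$.

*Proof:* Put $q=\underline\epsilon+1/\gamma$ and $\lambda=F(\tau)$. We may assume $q\le1$. For arbitrarily small $N$, there are reliable codes of sum rate at least $\bar C+R_0-q$. Take $N$ so small that $q\rho\ge1$ and $|\lambda|^2\rho\ge1$. By decreasing $N$ and then increasing the block length $n$, we make every $o(1)$ below smaller than $q$.

All entropies and informations in this proof are divided by $n$. The implied constants use only $K$ and bounds on $H^{\pm1}$, $Q^{\pm1}$ and $B_{lk}^{\pm1}$, which gives the local boundedness.

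*Step 1: The code at resolution $q$.* With fresh unit Gaussian noises, define

$$U_k=S_k+\sqrt q\,Z_k',\qquad \hat Y_k=\sqrt q\,S_k+Z_k'',\qquad V=[I\ B]U,$$

and put $u=\log(\rho q)$. We claim that

$$h(U|M)\ge Ku-O(1),\qquad h(Y_1|M)\ge\log\rho-O(1), \tag{13a}$$
$$h(U_k|M)\le u+O(1), \tag{13b}$$
$$h(V_l|M)\le u+O(\kappa). \tag{13c}$$

Fano's inequality gives $I(S;U|M)\ge I(S;Y|M)\ge K\log\rho-O(1)$. Since $h(Y_k)\le\log\rho+O(1)$ for each $k$, this proves (13a).

Let $J_1,\dots,J_K$ be the messages. The power constraint gives $I(S;\hat Y|M)\le\bar C+K\log q+o(1)$, so

$$H(J_1,\dots,J_K|M,\hat Y)\ge K\log(1/q)-O(q).$$

Put $\iota_k=I(S;Y_k|M,\hat Y_k,J_k)$. By Fano's inequality at user $k$,

$$H(J_k|M,\hat Y_k)\le I(S;Y_k|M,\hat Y_k)-\iota_k+o(1)\le\log(1+1/q)-\iota_k+o(1).$$

Summing over $k$ and comparing gives $\sum_k\iota_k=O(q)$. The observation $U_k$ is a degraded version of $\lceil1/q\rceil$ conditionally independent copies of $Y_k$. Therefore

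$$I(S;U_k|M)\le I(S;\hat Y_k|M)+H(J_k|M,\hat Y_k)+\lceil1/q\rceil\iota_k\le\log\rho+O(1),$$

which is (13b).

Next, $I(S;M)=I(S;M,Y)-I(S;Y|M)\ge R_0-O(1)$. Also $I(S;V|Y_r)=O(1)$, because $q\ge1/\gamma$. Thus

$$I(S;V|M)\le I(S;Y_r)-I(S;M)+O(1)\le r\log\rho+L+O(1),$$

and $h(V|M)\le ru+O(\kappa)$. Given $M,U_l,U_{r+1},\dots,U_K$, the component $V_l$ is fixed. By (13a) and (13b), the other components of $V$ then have entropy at least $(r-1)u-O(1)$. Subtracting proves (13c).

*Step 2: Making the signals independent.* From now on everything is conditioned on $M$. By (13), any $j$ of the $U_k$, given any of the others, have entropy $ju+O(1)$.

For each $k$, choose a row $l$ in which $U_k$ has a nonzero coefficient $a$. Draw $W_k$ from the conditional law of $V_l$ given $U_k$, independently over $k$ given $U$. Write $W=(W_1,\dots,W_K)$. The row contains another signal, so $h(V_l|U_k)\ge u-O(1)$. Hence

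$$I(U;W)\le\sum_kI(U_k;W_k)=O(\kappa). \tag{14}$$

Draw $\tilde U_k$ from the law of $U_k$ given $W_k$, independently of everything else. Lemma 1, applied to $(aU_k,\,V_l-aU_k)$, and (14) give

$$h(U_k+\tilde U_k|W_k)\le u+O(\kappa),\qquad h(\tilde U_k|W)=u+O(\kappa). \tag{15}$$

Fix $l\le r<k$ and put $\beta=B_{l,k-r}$. Let $E$ consist of $W$, $V_l$ and all $U_j$ with $j\ne l,k$. By (13) and (14), $h(U_l|E)\ge u-O(\kappa)$. Given $E$, the sum $U_l+\beta U_k$ is constant, and $\tilde U_l,\tilde U_k,U_l$ are independent. So (8b) and (15) yield

$$\begin{aligned}h(\tilde U_l+\beta\tilde U_k|W)&\le h(\tilde U_l+U_l|E)+h(\beta\tilde U_k+\beta U_k|E)-h(U_l|E)\\&\le u+O(\kappa).\end{aligned}$$

Below, $\partial$ is computed given $(M,W)$ and then averaged. Write $X\sim Y$ when $\partial(X;Y)$ and $\partial(Y;X)$ are both $O(\kappa)$. We have shown that $\tilde U_l\sim B_{lk}\tilde U_{r+k}$ for every entry of $B$.

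*Step 3: Dilating by $\lambda$.* Put $X=\tilde U_1$. Following four entries of $B$ around a rectangle gives

$$\tau_{lk}X\sim\frac{B_{lk}B_{11}}{B_{l1}}\tilde U_{r+k}\sim\frac{B_{11}}{B_{l1}}\tilde U_l\sim B_{11}\tilde U_{r+1}\sim X .$$

By (9), the quantities $\partial(\tau_{lk}X;X)$ and $\partial(\pm X;X)$ are $O(\kappa)$. So the average of $\sigma$ in Theorem 1 is $O(\kappa)$. Applying that theorem for each value of $(M,W)$ gives

$$\partial(\lambda X;X)=O(d\kappa). \tag{16}$$

Let $Z,Z'$ be fresh unit Gaussian vectors. By (13a) and (14), $h(X+Z|W)\ge\log\rho-O(\kappa)$. With (15), the power constraint and $|\lambda|^2\rho\ge1$, this implies

$$\partial(Z;X)\ge\log(1/q)-O(\kappa),\qquad\partial\big(Z;\lambda(X+Z')\big)=O(\kappa).$$

Since $U_1$ contains independent Gaussian noise of variance $q$, (8a) and (14) give

$$\partial(\lambda Z';X)\le\log(1+|\lambda|^2/q)+O(\kappa).$$

Finally, (9) gives

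$$\partial(Z;X)\le\partial\big(Z;\lambda(X+Z')\big)+\partial(\lambda X;X)+\partial(\lambda Z';X).$$

Substituting (16) and the three preceding bounds yields $-\log(q+|\lambda|^2)\le O(d\kappa)$, which is (12). ∎

### A. Transcendental Cross-Ratios

Let $t\ge1$, and choose $t$ algebraically independent cross-ratios. At them, the polynomials (6) take $3^{j^{t+1}}$ distinct values in a disc of radius $2^{O(j)}$. By the pigeonhole principle, some difference $F$, of size $O(j)$, satisfies

$$0<|F(\tau)|^2\le3^{-j^{t+1}}2^{O(j)} .$$

Take $j$ to be a large constant times $\kappa^{1/t}$, rounded up. Then $|F(\tau)|^2$ is at most half the right side of (12), and so

$$\underline\epsilon+\frac1\gamma\ge2^{-c\kappa^{1+1/t}}. \tag{17}$$

If the penalty is zero, (17) forces $\kappa\ge c(\log\gamma)^{t/(t+1)}$. This completes Theorem 2. In the range of Theorem 3, with $c_2$ small, $1/\gamma$ is at most half the right side of (17). This completes Theorem 3.

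### B. Discontinuity

To prove Corollary 1, choose $L_0$ from Section III-A so that the penalty vanishes at $\tau_0$ for all large $\gamma$. Let $F$ be the minimal polynomial of $\tau_0$ over $\mathbb Z$. On a small punctured neighborhood of $\tau_0$, we have $F(\tau)\ne0$, and the right side of (12) is at least a constant $c>0$ that does not depend on $\gamma$. Shrink the neighborhood until $|F(\tau)|^2\le c/3$, and take $\gamma\ge3/c$. Then $\underline\epsilon\ge c/3$ throughout it. ∎

## VI. CONCLUSION

For a square MIMO broadcast channel in general position at high SNR, a strong shared relay delivers its full link rate up to a constant below the cut-set cap exactly when the cross-ratios are algebraic. Otherwise the threshold falls short by an unbounded amount. The order of this shortfall is determined here for Diophantine channels, which include almost all channels with $2\le r\le K-2$. For other channels with transcendental cross-ratios only the converse is proved, and the constants remain undetermined.

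## REFERENCES

[1] P. Razaghi and G. Caire, "Relay strategies based on cross-determinism for the broadcast relay channel," arXiv:1010.1985, 2010.

[2] Y.-H. Kim, "Capacity of a class of deterministic relay channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[3] A. El Gamal, A. Gohari, and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," *IEEE Trans. Inf. Theory*, vol. 68, 2022; arXiv:2101.11139.

[4] S. Kannan, A. Raja, and P. Viswanath, "Approximately optimal wireless broadcasting," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[5] S. H. Lim, K. T. Kim, and Y.-H. Kim, "Distributed decode–forward for relay networks," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[6] R. Etkin and E. Ordentlich, "The degrees-of-freedom of the K-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

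[7] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[8] U. Niesen and P. Whiting, "The degrees of freedom of compute-and-forward," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[9] H. Sun, "Capacity meets the four subspace problem: Distributed linear computation and the cross-ratio," arXiv:2610.42023, 2026.

[10] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[11] D. Conlon and J. Lim, "Sums of transcendental dilates," *Bull. London Math. Soc.*, vol. 55, 2023.

[12] S. Konyagin and I. Łaba, "Distance sets of well-distributed planar sets for polygonal norms," *Israel J. Math.*, vol. 152, 2006.

[13] B. Bukh, "Sums of dilates," *Combin. Probab. Comput.*, vol. 17, 2008.

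[14] G. Petridis, "New proofs of Plünnecke-type estimates for product sets in groups," *Combinatorica*, vol. 32, 2012.

[15] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025.

[16] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, vol. 19, 2010.

[17] M. Madiman and I. Kontoyiannis, "Entropy bounds on abelian groups and the Ruzsa divergence," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[18] G. Caire and S. Shamai, "On the achievable throughput of a multiantenna Gaussian broadcast channel," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[19] F. Amoroso, "Polynomials with high multiplicity," *Acta Arith.*, vol. 56, 1990.

[20] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
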